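\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\title{A Short PAC Analysis of Delayed Nash Q-learning\\ for General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zehfroosh and Tanner that Delayed Nash Q-learning is probably approximately correct (\textsc{pac}). A telescoping sum bounds the Bellman residuals met along the trajectory, and a one-step recursion turns that bound into a count of mistakes. The only outside tools are the inequalities of Hoeffding and Markov. For the same algorithm and parameters, the argument also lowers the sample complexity from $\widetilde{\mathcal O}\big(n\epsilon^{-4}(1-\gamma)^{-8}\big)$ to $\widetilde{\mathcal O}\big(n\epsilon^{-3}(1-\gamma)^{-6}\big)$, where $n$ is the number of state-action profiles. Two examples show that the conditions used implicitly in the original proof cannot be dropped.
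\end{abstract}

\section{Introduction}

Agents that learn in an unknown environment must sometimes act poorly in order to explore it. A probably approximately correct (\textsc{pac}) guarantee limits how often this happens over an infinite run. When several agents share the environment, the usual model is a Markov game and the benchmark is the value of a Nash equilibrium.

What is known depends on how the rewards are related. For \emph{cooperative} games there are algorithms that converge to an optimal equilibrium \cite{wang}. For \emph{competitive} games there is minimax Q-learning \cite{littman94}, and finite-sample guarantees are available in the episodic case \cite{bai}. For \emph{general-sum} games, Nash Q-learning \cite{hu} converges if the stage games all have global optima or all have saddle points. Littman \cite{littman01} observed that the equilibrium value is then a maximum or a maximin, and Bowling \cite{bowling} showed that the convergence argument fails if the two types are mixed.

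Zehfroosh and Tanner \cite{zt} combined Nash Q-learning with Delayed Q-learning \cite{strehl06,strehl09} and proved that the result is \textsc{pac}. Theirs is the only proof of this theorem that we know of. Following \cite{strehl09}, it labels profiles as known or unknown, builds an auxiliary game from the labels, and compares the two games over a truncated horizon. It then counts visits to unknown profiles by a case analysis and finishes with a coin-tossing argument. This takes ten lemmas, three of them adapted from the literature without proof.

Later single-agent analyses measure the size of errors as well as their number. Pazis and Parr \cite{pazis} study a total cost of exploration. Zhang, Zhou and Ji \cite{zhang}, whose work is the closest in method to this paper, reduce the sample complexity of a multi-stage algorithm to a sum of clipped Bellman residuals, which they control through the decrease of the estimates. Their reduction still truncates the horizon and needs the policy to change rarely. He, Zhou and Gu \cite{he} bound the regret of a model-based algorithm by a one-step recursion, with a martingale error that grows with the length of the run.

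The contribution of this paper is a proof of \cite[Theorem~2]{zt} with no known set, auxiliary game or truncated horizon. It rests on two observations. First, the excess of a residual over $3\epsilon_1$ is paid for by a drop in the same Q-value soon afterwards, so these excesses telescope (Lemma~\ref{telescope}). Second, the one-step recursion survives clipping and can be summed over an infinite run (Lemma~\ref{sum}). The clipping is borrowed from \cite{zhang} and the recursion from \cite{he}. Lemma~\ref{stage} is Littman's observation. The count of updates, the induction for optimism and the window of $2m$ visits come from \cite{strehl06,strehl09,zt}. All of these steps are proved here.

\section{Technical Preliminaries}

A two-player Markov game has a finite state set $S$, finite action sets $A^1,A^2$, and a discount factor $\gamma\in[0,1)$. At a \emph{profile} $x=(s,a^1,a^2)$, player $i$ receives $R^i(x)\in[0,1]$ and the next state is drawn from $T(x,\cdot)$. Write $[y]_+=\max\{y,0\}$ and
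\[
n=|S||A^1||A^2|,\qquad H=\frac1{1-\gamma},\qquad
\B^i f(x)=R^i(x)+\gamma\sum_{s'}T(x,s')f(s').
\]
Fix a stationary Nash equilibrium $\pi_*$ with discounted values $v^i_*$, and set $Q^i_*=\B^iv^i_*$. Both take values in $[0,H]$, and $v^i_*(s)$ is the mean of the matrix $Q^i_*(s,:)$ under $\pi_*(s)$.

\begin{definition}
A Nash equilibrium of a bimatrix game is a \emph{global optimum} if no strategy pair gives either player more. It is a \emph{saddle point} if no unilateral deviation lowers the payoff of the player who does not deviate.
\end{definition}

A \emph{Nash-greedy} algorithm holds tables $Q^1_t,Q^2_t$ at the start of step $t$. For each state $s$ it selects an equilibrium $\pi_t(s)$ of the \emph{stage game} $\big(Q^1_t(s,:),Q^2_t(s,:)\big)$, with payoffs $v^1_t(s),v^2_t(s)$. Actions drawn from $\pi_t(s_t)$ give the profile $x_t$ and the rewards $r^i_t=R^i(x_t)$.

Let $\F_t$ be the history before these actions are drawn, including $s_t$ and $\pi_t$, and let $\E_t=\E[\,\cdot\mid\F_t]$. The value at $s_t$ of the non-stationary policy that the players follow is
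\[
V^i_t=\E_t\sum_{k\ge0}\gamma^kr^i_{t+k}=\E_t\big[r^i_t+\gamma V^i_{t+1}\big].
\]
It is denoted $v^i_M(s_t,\mathcal A^1_t,\mathcal A^2_t)$ in \cite{zt}.

\begin{definition}
Given $\epsilon>0$, step $t$ is a \emph{mistake} if $V^i_t<v^i_*(s_t)-4\epsilon$ for some player $i$.
\end{definition}

The superscript $i$ is omitted in arguments about one fixed player.

\section{Characterization of PAC Algorithms by Bellman Residuals}

This section shows that an optimistic algorithm makes few mistakes if its clipped residuals have a small sum. For bounded nonnegative numbers, summing $D_t\le c_t+\gamma D_{t+1}$ gives $\sum_tD_t\le H\sum_tc_t$. The following lemma says that little is lost if the inequality holds only in conditional expectation.

\begin{lemma}\label{sum}
For $t\ge1$, let $D_t\ge0$ be $\F_t$-measurable and $c_t\ge0$ be $\F_{t+1}$-measurable. Suppose that, for a constant $C>0$,
\[
D_t\le\E_t[c_t+\gamma D_{t+1}]\qquad\text{and}\qquad c_t+\gamma D_{t+1}\le C.
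\]
Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t\ge1}D_t\le2H\Big(\sum_{t\ge1}c_t+C\ln\frac2\delta\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{A}.
\end{proof}

Define the \emph{clipped residual} at step $t$ by
\begin{equation}\label{rho}
\rho^i_t=\big[Q^i_t(x_t)-\B^iv^i_t(x_t)-(1-\gamma)\epsilon\big]_+ .
\end{equation}

\begin{theorem}\label{criterion}
Consider a Nash-greedy algorithm whose table entries lie in $[0,H]$ and whose values $v^i_t(s)$ are nonincreasing in $t$. Suppose that with probability at least $1-\delta$, both players satisfy
\begin{description}
\item[\itshape optimism:] $v^i_t\ge v^i_*$ for all $t$;
\item[\itshape bounded residuals:] $\sum_t\rho^i_t\le Z$.
\end{description}
Then with probability at least $1-2\delta$, the number of mistakes is at most
\begin{equation}\label{count}
\frac{4H}{3\epsilon}\Big(Z+|S|H+3H\ln\frac4\delta\Big).
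\end{equation}
\end{theorem}

\begin{proof}
Fix a player and put
\[
D_t=[v_t(s_t)-V_t-\epsilon]_+,\qquad d_t=v_t(s_{t+1})-v_{t+1}(s_{t+1}).
\]
Each of $\rho_t,d_t,D_t$ lies in $[0,H]$. Also $\sum_td_t\le|S|H$, because the value of each state falls by at most $H$ in total. Since $v_t(s_t)=\E_tQ_t(x_t)$ and $\E_t\B v_t(x_t)=\E_t[r_t+\gamma v_t(s_{t+1})]$,
\begin{align*}
v_t(s_t)-V_t-\epsilon
&=\E_t\Big[Q_t(x_t)-\B v_t(x_t)-(1-\gamma)\epsilon+\gamma\big(v_t(s_{t+1})-V_{t+1}-\epsilon\big)\Big]\\
&\le\E_t[\rho_t+d_t+\gamma D_{t+1}].
\end{align*}
The last expression is nonnegative, so it also bounds $D_t$. Apply Lemma~\ref{sum} to each player with $c_t=\rho_t+d_t$, $C=3H$ and failure probability $\delta/2$, and intersect with the event in the hypothesis. With probability at least $1-2\delta$, both players satisfy optimism and
\[
\sum_tD_t\le2H\Big(Z+|S|H+3H\ln\frac4\delta\Big).
\]
By optimism, every mistake has $D_t>3\epsilon$ for one of the two players. This gives \eqref{count}.
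\end{proof}

Lemma~\ref{sum} also yields the general criterion \cite[Theorem~1]{zt} in a few lines. That criterion is not needed below, and its derivation is left to Appendix~\ref{E}.

\section{Delayed Nash Q-learning Algorithm}\label{algorithm}

The algorithm of \cite{zt} is Nash-greedy and has two parameters, $m$ and $\epsilon_1$. Both players see all actions and rewards, so they hold the same tables. Visits to a profile are collected in \emph{batches} of $m$. When a batch closes, its average target is used to lower the Q-value if the change is large enough.

\begin{algorithm}[ht]
\caption{Delayed Nash Q-learning \cite{zt}}\label{alg}
\begin{algorithmic}[1]
\State $t^*\gets0$; for all $x$ and $i$: $Q^i(x)\gets H$, $U^i(x)\gets0$, $l(x)\gets0$, $b(x)\gets0$
\For{$t=1,2,\dots$}
\State play $\pi_t(s_t)$; observe $x=x_t$, $r^1_t$, $r^2_t$ and $s_{t+1}$
\If{$l(x)>0$ or $b(x)\le t^*$}\label{test}
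\State \textbf{if} $l(x)=0$ \textbf{then} $b(x)\gets t$ \Comment{a batch opens}
\State $l(x)\gets l(x)+1$; \ $U^i(x)\gets U^i(x)+r^i_t+\gamma v^i_t(s_{t+1})$ for $i=1,2$
\If{$l(x)=m$} \Comment{the batch closes}
\For{each $i$ with $Q^i(x)-U^i(x)/m\ge2\epsilon_1$}
\State $Q^i(x)\gets U^i(x)/m+\epsilon_1$; \ $t^*\gets t$ \Comment{an update}
\EndFor
\State reset $l(x)$, $U^1(x)$ and $U^2(x)$ to $0$
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The listing in \cite{zt} implements line~\ref{test} with a flag $\mathsf{learn}$. The flag starts true, is set at any visit with $b(x)\le t^*$, and is cleared exactly when a batch closes with $b(x)>t^*$ and no update. Since $t^*$ never decreases, testing the flag is the same as testing line~\ref{test}. The counters $l$ and $b$ therefore agree for the two players, and one copy suffices.

Set $\kappa=nH/\epsilon_1$. Two facts can be read off the listing.
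\begin{itemize}
\item[(F1)] An update lowers an entry by at least $\epsilon_1$ and leaves it nonnegative. So the entries are nonincreasing and lie in $[0,H]$, and there are at most $2\kappa$ updates.
\item[(F2)] A visit to $x$ that finds $l(x)=0$ opens a batch, unless $x$ has already had one and no update has occurred since its latest batch opened. So each profile has at most $1+2\kappa$ batches.
\end{itemize}

\section{PAC Properties of Delayed Nash Q-learning}

The guarantee of \cite{zt} concerns runs in which the selected equilibria are global optima or saddle points.

\begin{assumption}\label{gs}
Each state $s$ satisfies one of the following.
\begin{itemize}
\item[(G)] For all $t$, $\pi_t(s)$ is a global optimum of its stage game.
\item[(S)] For all $t$, $\pi_t(s)$ is a saddle point of its stage game, and $\pi_*(s)$ is a saddle point of $\big(Q^1_*(s,:),Q^2_*(s,:)\big)$.
\end{itemize}
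\end{assumption}

This is Assumption~1 of \cite{zt} in the form in which that paper uses it. Two points are implicit there. The type of equilibrium stays the same over time, as in \cite{hu}; Appendix~C of \cite{zt} compares only stage games of the same type. In the saddle case the benchmark is itself a saddle point; Appendix~D of \cite{zt} applies the saddle inequality to $Q_*$. Section~\ref{examples} shows that the theorem is false if either point is dropped.

\begin{lemma}\label{stage}
Under Assumption~\ref{gs}, for each $i$ and $s$ there is an entrywise nondecreasing function $F$ such that
\[
v^i_t(s)=F\big(Q^i_t(s,:)\big)\ \text{ for all }t,\qquad v^i_*(s)\le F\big(Q^i_*(s,:)\big).
\]
Hence $v^i_t$ is nonincreasing in $t$ and changes only at updates, and $Q^i_t\ge Q^i_*$ implies $v^i_t\ge v^i_*$.
\end{lemma}
\begin{proof}
See Appendix~\ref{Bapp}.
\end{proof}

The parameters are those of \cite[Theorem~2 and Eq.~(7)]{zt}:\footnote{The $\mathcal O$-form of $m$ in \cite{zt} abbreviates this same threshold, omitting $1/\epsilon_1$ and $H$ inside the logarithm.}
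\begin{equation}\label{params}
\epsilon_1=\frac{(1-\gamma)\epsilon}{3},\qquad
m\ge\frac{H^2}{2\epsilon_1^2}\ln\frac{6n(1+2\kappa)}{\delta}.
\end{equation}
With this choice, all batches are accurate at once.

\begin{lemma}\label{batch}
Under Assumption~\ref{gs} and \eqref{params}, with probability at least $1-\delta$ both players satisfy the following.
\begin{itemize}
\item[(a)] $v^i_t\ge v^i_*$ for all $t$.
\item[(b)] If a batch of $x$ opens at step $b$ and closes before step $t$, then $Q^i_t(x)\le\B^iv^i_b(x)+3\epsilon_1$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{C}.
\end{proof}

Part (b) forces a Q-value to fall by its current clipped residual within $2m$ visits. It can fall by only $H$ in total, which leads to a deterministic bound.

\begin{lemma}\label{telescope}
On the event of Lemma~\ref{batch}, $\sum_t\rho^i_t\le2mnH$ for both players.
\end{lemma}
\begin{proof}
See Appendix~\ref{D}.
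\end{proof}

\begin{theorem}\label{main}
Let $\epsilon\in(0,H)$ and $\delta\in(0,1)$. Suppose that both players run Algorithm~\ref{alg} with parameters \eqref{params} under Assumption~\ref{gs}. Then with probability at least $1-2\delta$,
\[
V^i_t\ge v^i_*(s_t)-4\epsilon\qquad(i=1,2)
\]
on all but $4mnH^2/\epsilon$ steps. For the least integer $m$ allowed by \eqref{params}, this number is
\begin{equation}\label{final}
\mathcal O\left(\frac{|S||A^1||A^2|}{\epsilon^3(1-\gamma)^6}\,\ln\frac\kappa\delta\right).
\end{equation}
\end{theorem}

\begin{proof}
By (F1) and Lemmas~\ref{stage}--\ref{telescope}, Theorem~\ref{criterion} applies with $Z=2mnH$. Since $\epsilon_1<\frac13$, we have $m\ge\frac92\ln\frac4\delta>3$, and so $|S|+3\ln\frac4\delta\le\frac13mn+\frac23m\le mn$. Thus \eqref{count} is at most $4mnH^2/\epsilon$. Finally, $\kappa>3n$, so the least admissible $m$ is $\mathcal O\big(H^4\epsilon^{-2}\ln(\kappa/\delta)\big)$.
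\end{proof}

Up to logarithms, the bound of \cite[Theorem~2]{zt} is $nH^8/\epsilon^4$. This exceeds \eqref{final} by the factor $H^2/\epsilon>1$, so that theorem follows over its whole range of parameters.

Single-agent Delayed Q-learning is the case $|A^2|=1$, $R^2=R^1$, where (G) always holds. For that algorithm, Dong, Wang, Chen and Wang \cite[Theorem~2]{dong} give instances of constant size with $\Omega\big(\epsilon^{-3}/\ln(1/\delta)\big)$ suboptimal steps, provided $\ln(1/\delta)<\epsilon^{-2}$. The power of $\epsilon$ in \eqref{final} matches theirs.

\section{Examples}\label{examples}

In both games below, every selected equilibrium is a global optimum or a saddle point, which is all that the wording of \cite[Assumption~1]{zt} asks. Yet there are infinitely many mistakes, for every $m$ and every Nash benchmark. In both, $\epsilon_1$ is as in \eqref{params}.

\paragraph{Game 1: the benchmark is not a saddle point.}
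Take one state, $\gamma=0$ and $\epsilon<\frac14$. Player~1 has one action. Player~2 chooses between \textsf{left}, with rewards $(1,1)$, and \textsf{right}, with rewards $(0,1-\epsilon_1)$. The only Nash equilibrium is \textsf{left}. The table $Q^2\equiv1$ is never updated, and $Q^1(\mathsf{right})\le1=Q^1(\mathsf{left})$. So \textsf{right} is a saddle point of every stage game. If it is always selected, player~1 has value $0$ in place of $1$ at every step.

\paragraph{Game 2: the type changes over time.}
Take two states $s,u$, two actions per player, $\gamma=\frac12$ and $\epsilon<\frac18$. Player~2 always receives $1$, so $Q^2\equiv2$, and her actions have no effect. At $s$, player~1 can \textsf{stay} for reward $\frac14$ or \textsf{go} to $u$ for reward $0$. At $u$ he receives $0$ and returns to $s$. Every Nash equilibrium gives him $\frac12$ at $s$, and is both a global optimum and a saddle point.

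When the current state is $u$, select at $u$ the first column and a best reply to it. The second column at $u$ is then never played and keeps the value $2$, so this selection is a saddle point. In all other cases select a largest entry of $Q^1$, which is a global optimum. Break ties in a fixed order, so that the run is deterministic.

Whenever the current state is $s$ we have $v^1_t(u)=2$, so the entries for \textsf{go} never fall below $1$. If \textsf{stay} is played, its entry $q=v^1_t(s)$ is therefore at least $1$, and its target is $\frac14+\frac q2\le q-2\epsilon_1$. If this happened infinitely often, then by (F2) a whole batch would follow the last update and would cause another. So player~1 eventually always chooses \textsf{go}, and has value $0$ at every later visit to $s$.

\section{Conclusion}

The \textsc{pac} property of Delayed Nash Q-learning follows from one union bound, one telescoping sum and one recursion. The game enters only through the monotonicity of the maximum and the maximin. Charging each visit its actual residual, rather than the worst-case cost of leaving a known set, removes the auxiliary game from the proof and a factor $\epsilon^{-1}(1-\gamma)^{-2}$ from the bound.

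\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{sum}}\label{A}

The hypotheses give $D_t\le C$. Each factor of
\[
W_\tau=\prod_{t\le\tau}\frac{2C-c_t-\gamma D_{t+1}}{2C-D_t}
\]
is positive and $\F_{t+1}$-measurable, and has mean at most $1$ given $\F_t$. Hence $\E W_\tau\le1$.

On $[0,C]$, the function $\phi(y)=-\ln\big(1-\frac y{2C}\big)$ is convex, rises from $0$ to $\ln2$, and has slope between $\frac1{2C}$ and $\frac1C$. So $\phi(c_t+\gamma D_{t+1})\le c_t/C+\gamma\phi(D_{t+1})$, and
\[
\ln W_\tau\ge\sum_{t\le\tau}\Big(\phi(D_t)-\gamma\phi(D_{t+1})-\frac{c_t}C\Big)
\ge\frac{1-\gamma}{2C}\sum_{t\le\tau}D_t-\ln2-\frac1C\sum_{t\ge1}c_t .
\]
The event $\sum_{t\le\tau}D_t>2H\big(\sum_{t\ge1}c_t+C\ln\frac2\delta\big)$ therefore forces $W_\tau>1/\delta$. By Markov's inequality it has probability at most $\delta$. These events increase with $\tau$, so their union also has probability at most $\delta$. \qed

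\section{Proof of Lemma~\ref{stage}}\label{Bapp}

In case (G), let $F$ be the largest entry of the matrix. A global optimum pays exactly this, while $v^i_*(s)$ is an average of the entries of $Q^i_*(s,:)$.

In case (S), let $F$ be player $i$'s maximin value in mixed strategies. At a saddle point, player $i$'s strategy secures the equilibrium payoff against every reply, and no strategy earns more against the opponent's equilibrium strategy. So the payoff equals $F$, both for $\pi_t(s)$ and for $\pi_*(s)$.

Both choices of $F$ are nondecreasing in every entry. The remaining claims follow from this and (F1). \qed

\section{Proof of Lemma~\ref{batch}}\label{C}

Hoeffding's inequality \cite{hoeffding} states that the average of $m$ independent $[0,H]$-valued variables exceeds its mean by more than $\epsilon_1$ with probability at most $e^{-2m\epsilon_1^2/H^2}$. The same bound holds for falling below the mean.

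When a batch of $x$ opens at step $b$, draw $m$ independent states $z_1,\dots,z_m$ from $T(x,\cdot)$, and reveal them one at a time as the next states of the visits in that batch. This does not change the law of the run, and it makes sense even if the batch never closes. The functions $v_*$ and $v_b$ are fixed before the draw. So, conditionally on the past, each of
\begin{equation}\label{conc}
R(x)+\frac\gamma m\sum_kv_*(z_k)\ge Q_*(x)-\epsilon_1,\qquad
R(x)+\frac\gamma m\sum_kv_b(z_k)\le\B v_b(x)+\epsilon_1
\end{equation}
fails with probability at most $\delta/\big(6n(1+2\kappa)\big)$. Take a union bound over two inequalities, two players, $n$ profiles and the at most $1+2\kappa$ batches of each profile. With probability at least $1-\delta$, \eqref{conc} holds for every batch. Assume this, and let $\bar U=U(x)/m$ denote the average target of a batch when it closes.

(a) We show $Q_t\ge Q_*$ by induction on $t$; Lemma~\ref{stage} then gives $v_t\ge v_*$. Initially $Q_1\equiv H$. If the claim holds through step $t$, every target so far was computed from values at least $v_*$. By \eqref{conc}, an update at step $t$ writes $\bar U+\epsilon_1\ge Q_*(x)$.

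(b) By Lemma~\ref{stage}, the targets of the batch were computed from values at most $v_b$. So $\bar U\le\B v_b(x)+\epsilon_1$ by \eqref{conc}. Whether or not the batch causes an update, it leaves $Q(x)\le\bar U+2\epsilon_1$, and $Q(x)$ never increases afterwards. \qed

\section{Proof of Lemma~\ref{telescope}}\label{D}

Fix a player and a profile $x$, visited at steps $t_1<t_2<\cdots$. Put $q_j=Q_{t_j}(x)$, and $q_j=0$ if there is no $j$th visit. This sequence is nonincreasing and lies in $[0,H]$. We claim that for every visit $j$,
\begin{equation}\label{drop}
q_{j+2m}\le\B v_{t_j}(x)+3\epsilon_1 .
\end{equation}
This is clear if visit $j+2m$ does not occur, so suppose that it does. Some visit $k$ with $j\le k<j+m$ finds $l(x)=0$. By (F2), either this visit opens a batch, or no update has occurred since the previous batch opened. In both cases the batch in question closes before visit $j+2m$, and by Lemma~\ref{stage} its opening step $b$ satisfies $v_b=v_{t_k}\le v_{t_j}$. Lemma~\ref{batch}(b) now gives \eqref{drop}.

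Since $3\epsilon_1=(1-\gamma)\epsilon$, \eqref{rho} and \eqref{drop} give $\rho_{t_j}\le q_j-q_{j+2m}$. Therefore
\[
\sum_j\rho_{t_j}\le q_1+\dots+q_{2m}\le2mH .
\]
Summing over the $n$ profiles proves the lemma. \qed

\section{The Known-Set Criterion}\label{E}

This appendix derives \cite[Theorem~1]{zt} from Lemma~\ref{sum}. It is not used elsewhere in the paper.

In that theorem, a Nash-greedy algorithm with $Q^i_t\le H$ comes with history-dependent sets $K_t$ of profiles. Call step $t$ \emph{eventful} if a table is updated or $x_t\notin K_t$. The set $K_t$ and the selection $\pi_t$ change only at eventful steps. Let $w^i_t\le H$ be the value of $\pi_t$ in the game that stops with payoff $Q^i_t(x)$ at the first profile $x\notin K_t$. The hypothesis is that, with probability at least $1-\delta$, there are at most $\zeta$ eventful steps and
\[
v^i_t\ge v^i_*-\epsilon,\qquad w^i_t\ge v^i_t-\epsilon\qquad\text{for all }i,t.
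\]

Fix a player and set $D_t=[w_t(s_t)-V_t]_+$. Let $G_t=r_t+\gamma w_t(s_{t+1})$ if $x_t\in K_t$, and $G_t=Q_t(x_t)$ otherwise. Then
\[
w_t(s_t)-V_t=\E_t[G_t-r_t-\gamma V_{t+1}].
\]
The bracket is always at most $H$. At an uneventful step $w_{t+1}=w_t$, so the bracket is at most $\gamma D_{t+1}$. Lemma~\ref{sum} thus applies with $C=2H$, where $c_t=H$ at eventful steps and $c_t=0$ otherwise. Use it for each player with failure probability $\delta/2$.

On the event in the hypothesis, every mistake has $D_t>2\epsilon$ for some player. With probability at least $1-2\delta$, the number of mistakes is therefore at most
\[
\frac{2H^2}{\epsilon}\Big(\zeta+2\ln\frac4\delta\Big).
\]
In the nondegenerate range $\zeta\ge1$, $\delta<\frac12$, $4\epsilon<H$, this is within the bound $\mathcal O\big(\zeta H^2\epsilon^{-1}\ln\frac1\delta\ln\frac H\epsilon\big)$ of \cite{zt}.

\end{document}
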